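# Limit Laws of Likelihood Ratio Tests for Linear Hypotheses on High-Dimensional Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Qi (2015) proved that six classical likelihood ratio test (LRT) statistics for $p$-dimensional normal populations are asymptotically normal, essentially whenever $p\to\infty$ and the tests exist. We study the LRT of an arbitrary linear hypothesis on the precision matrix of one normal population against the unrestricted alternative. This class contains all Gaussian graphical models. Let the sample size be $n+1$, let the number $f$ of restrictions tend to infinity, and consider null distributions with nonrandom centering and scaling. We prove that the central limit theorem holds for all such hypotheses if and only if $p=o(n^{5/6})$. The variance is asymptotic to $2f$ if $p=o(n^{3/4})$, and this exponent cannot be raised either. If $p/n^{5/6}\to\infty$ and $n-p\to\infty$, the nondegenerate limit laws are exactly those of $\psi(Z)$, where $Z$ is standard normal and $\psi$ is concave, nondecreasing and nonconstant. Each of them occurs for graphical models whose covariance matrices may be ill-conditioned.

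**Keywords:** Likelihood ratio test, central limit theorem, high-dimensional data, precision matrix, Gaussian graphical model, Wishart distribution, Ehrhard inequality.

**AMS Subject Classification:** Primary 62H15; secondary 62H10, 60F05.

## 1 Introduction

The Wilks theorem gives a chi-square limit for an LRT statistic when the number of parameters is fixed. For a sample from $N_p(\mu,\Sigma)$ with large $p$, this approximation is often poor. Bai et al. (2009) and Jiang and Yang (2013) found normal limits for several classical tests when $p$ is proportional to the sample size. Jiang and Qi (2015) extended six of these central limit theorems (CLTs) to almost the whole range in which the tests exist.

In Comment 1 of their Section 4, Jiang and Qi discuss what becomes of the Wilks theorem when the degrees of freedom diverge. In all six of their examples the mean and the variance change, but the limit is normal. It is natural to ask whether this is a general property of LRTs for normal populations, and if it is not, which other limits can occur.

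We answer both questions for the hypotheses
$$H_0:\Sigma^{-1}\in\mathcal L\quad\text{vs}\quad H_a:\Sigma^{-1}\notin\mathcal L,\tag{1.1}$$
where $\mathcal L$ is any linear space of symmetric matrices (Anderson (1970)). Three of the six classical tests have this form: sphericity, independence of components and complete independence. So does the test of fit of any Gaussian graphical model (Dempster (1972)). These are regular exponential families, without the singularities that produce unusual limits in fixed dimension (Drton (2009)).

Suppose the degrees of freedom diverge. We show that the null CLT holds for every $\mathcal L$ exactly when $p=o(n^{5/6})$. When $p/n^{5/6}\to\infty$ and $n-p\to\infty$, we determine all possible limits. They include reflected Gumbel, Tracy–Widom and chi-square laws.

The closest earlier results concern statistics with explicit formulas. Qi et al. (2019) and Dette and Dörnemann (2020) allow many blocks or groups. He et al. (2021) locate the boundary of the chi-square approximation for seven classical tests. Han et al. (2023) use the second-order Poincaré inequality of Chatterjee (2009) for identity and sphericity tests, and Zhao (2026) treats the correlation determinant under alternatives. For general exponential families, Portnoy (1988) requires the number of parameters to be $o(n^{2/3})$. For graphical models, Di Caterina et al. (2021) develop directional tests as an alternative to the LRT.

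For a general $\mathcal L$ there is no formula for the maximum likelihood estimator or for the moments of the statistic. We use two tools instead. Proposition 5.1 bounds the largest eigenvalue of the standardized estimator by a multiple of $1+p^3/n^2$. Normality can fail only when this bound reaches $\sqrt n$, which explains the exponent $5/6$. Lemma 5.4 reduces questions about a Wishart matrix to nearly Gaussian distributions in three dimensions. It is a variational version of a known idea: the localization of Lovász and Simonovits (1993), carried out with Gaussian factors as in Eldan (2013) and Lee and Vempala (2018).

The rest of the paper is arranged as follows. The theorems are stated in Section 2. Section 3 gives examples, and Section 4 contains a summary and some comments. All proofs are in Section 5.

## 2 Main Results

Let $\mathbb S_p$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$, and let $\Omega$ be its positive definite cone. The letters $Z,Z_1,Z_2,\dots$ denote independent $N(0,1)$ variables with distribution function $\Phi$.

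Let $x_1,\dots,x_{n+1}$ be i.i.d. $N_p(\mu,\Sigma)$ with $n\ge p$ and $\mu$ unknown. Put $S=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)'$. For a linear subspace $\mathcal L\subset\mathbb S_p$ that meets $\Omega$, set
$$q=\dim\mathcal L,\qquad f=\tfrac12p(p+1)-q.$$
Define
$$\delta(K,M)=\mathrm{tr}(KM)-\log\det(KM)-p,\qquad D(S)=\min_{K\in\mathcal L\cap\Omega}\delta(K,S).$$
The function $D$ is unchanged when $S$ is multiplied by a positive number. Hence, if $\Lambda_n$ is the likelihood ratio for (1.1),
$$T_n:=nD(S)=-\frac{2n}{n+1}\log\Lambda_n.\tag{2.1}$$
The quantities $p$, $\mathcal L$ and $\Sigma$ may all depend on $n$. No condition is placed on the eigenvalues of $\Sigma$. All limit statements also hold along subsequences.

### 2.1 Testing Linear Hypotheses: the Central Limit Theorem

**THEOREM 1** *There are absolute constants $c_0,C>0$ with the following property. If $p\le c_0n$ and $f\ge1$, then under $H_0$ in (1.1),*
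$$d_{TV}\Big(\frac{T_n-ET_n}{\sqrt{\mathrm{Var}\,T_n}},\,Z\Big)\le C\Big(\frac1{\sqrt f}+\frac{p\min(f,q)}{n^{5/2}}\Big).$$
*In particular, the CLT holds whenever $f\to\infty$ and $p=o(n^{5/6})$.*

Here $d_{TV}$ is the total variation distance between the laws. The theorem also covers dimensions up to $c_0n$ if the model has $o(n^{3/2})$ parameters or $o(n^{3/2})$ restrictions.

### 2.2 Testing Linear Hypotheses: the Variance

**THEOREM 2** *Assume $f\to\infty$, $p=o(n)$ and $fp^2=o(n^3)$. Then, under $H_0$ in (1.1), $\mathrm{Var}\,T_n\sim2f$ and $(T_n-ET_n)/\sqrt{2f}$ converges in distribution to $N(0,1)$. In particular, this holds if $f\to\infty$ and $p=o(n^{3/4})$.*

### 2.3 Testing Linear Hypotheses: All Possible Limits

Let $\mathcal C$ be the class of laws of $\psi(Z)$, where $\psi:\mathbb R\to\mathbb R$ is concave, nondecreasing and nonconstant.

**THEOREM 3** *Assume $f\to\infty$, $n-p\to\infty$ and $H_0$ in (1.1). Suppose that $(T_n-a_n)/b_n$ converges in distribution to a nondegenerate law, for some constants $a_n$ and $b_n>0$. Then this law belongs to $\mathcal C$.*

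Neither growth condition can be dropped, because the laws in $\mathcal C$ have sub-Gaussian right tails. For a fixed model the limit is chi-square. If $n=p$ and one tests the independence of one coordinate from the others, then $e^{-D(S)}$ is $\mathrm{Beta}(\frac12,\frac{p-1}2)$, and $D(S)-\log n$ converges to $-\log\chi_1^2$.

### 2.4 Testing Gaussian Graphical Models

Given a graph on $\{1,\dots,p\}$, the graphical model is the space $\mathcal L$ of all $K$ such that $K_{ij}=0$ whenever $i\ne j$ are not adjacent.

**THEOREM 4** *Let $p=p_n\le n$. In each case below there are graphical models with $f\to\infty$, and covariance matrices satisfying them, that have the stated property.*

*(i) If $p/n^{3/4}\to\infty$ and $p=o(n^{5/6})$, then $\mathrm{Var}\,T_n/f\to\infty$.*

*(ii) If $p/n^{5/6}\to y\in(0,\infty)$, then $(T_n-a_n)/b_n$ has a nondegenerate, non-normal limit for some constants $a_n$ and $b_n>0$.*

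*(iii) If $p/n^{5/6}\to\infty$ and a law in $\mathcal C$ is prescribed, then $(T_n-a_n)/b_n$ converges to that law for some constants $a_n$ and $b_n>0$.*

**COROLLARY 1** *Let $p=p_n\le n$ and $p\to\infty$. The following are equivalent.*

*(a) $p=o(n^{5/6})$.*

*(b) For every sequence of true hypotheses (1.1) with $f\to\infty$, there are constants $a_n$ and $b_n>0$ such that $(T_n-a_n)/b_n$ converges in distribution to $N(0,1)$.*

*(c) Statement (b) holds for graphical models.*

Indeed, Theorem 1 shows that (a) implies (b), and (b) implies (c). If (a) fails, apply Theorem 4 along a subsequence and use the empty graph for the other $n$. By convergence of types, (c) fails.

## 3 Examples

### 3.1 A Hypothesis with a Non-Normal Limit

Let $p=3m+2$. Split the variables into three groups $H,J_1,J_2$ of size $m$ and two further variables. Require $K=\Sigma^{-1}$ to vanish off the diagonal, except within $H$ and between $H$ and $J_1$. Require its diagonal to have a common value $b'$ on $J_1$ and a common value $b$ on $J_2$. Finally, require the last two diagonal entries $k_1,k_2$ to satisfy
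$$k_1+k_2-2b=\frac{m^2}{4n}(b'-b).\tag{3.1}$$
This is a linear hypothesis, and $\Sigma=I$ satisfies it. Suppose $m/n^{5/6}\to\infty$ and $m=o(n)$. Lemma 5.5 shows that, for $\Sigma=I$ and suitable $a_n$,
$$\frac{8n^{3/2}}{\sqrt2\,m^3}(T_n-a_n)\ \text{ converges in distribution to }\ \min(Z_1,Z_2).$$

The mechanism is a bias of the kind found by Neyman and Scott (1948). Regression on $H$ makes the residual variances in $J_1$ too small, so the likelihood favors $b'>b$. Through (3.1), the fitted value of $k_1+k_2$ is then of order $m^3/n^2$. Once this is much larger than $\sqrt n$, almost all of it is assigned to the variable with the smaller sample variance.

### 3.2 Members of the Class $\mathcal C$

The argument at the end of Section 5.4 shows that $\mathcal C$ contains the law of every nonconstant real concave function of a standard Gaussian vector. It also contains every nondegenerate weak limit of such laws. Thus the possible limits in Theorem 4(iii) include $-\chi_k^2$, the Gumbel law for minima, and the Tracy–Widom law of the smallest eigenvalue of a Gaussian orthogonal matrix. They also include the law of $\min(Z,0)$, which has an atom.

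## 4 Conclusions and Discussions

For the hypotheses (1.1) with $f\to\infty$, the results can be summarized as follows.

| Range of $p$ | Null behavior of $T_n$ |
|---|---|
| $p\ll n^{3/4}$ | always asymptotically normal, with variance $\sim2f$ |
| $n^{3/4}\ll p\ll n^{5/6}$ | always asymptotically normal; the variance can be much larger than $f$ |
| $p\sim yn^{5/6}$, $0<y<\infty$ | non-normal limits occur |
| $p\gg n^{5/6}$, $n-p\to\infty$ | the nondegenerate limits are exactly the laws in $\mathcal C$ |

We close with some comments.

(1) For the classical covariance tests, the centering by $f$ already fails when $p$ is of order $n^{1/2}$; see He et al. (2021). So the mean, the variance and the shape have three different thresholds.

(2) In general $ET_n$ depends on $\Sigma$. We do not give an estimator of it.

(3) The linear hypotheses constructed in Lemma 5.5 have $\Sigma=I$. The graphical models obtained from them may have nearly singular covariance matrices. We do not determine the threshold for graphical models with bounded condition number.

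(4) The theorems concern one normal population, the null distribution and the unrestricted alternative. The thresholds for testing one linear model inside another may be different.

## 5 Proofs

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm of a matrix or of a quadratic form. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 5.1 A Preparation

Replacing $S$ by $\Sigma^{-1/2}S\Sigma^{-1/2}$ and $\mathcal L$ by $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$ does not change $T_n$. We therefore assume
$$\Sigma=I\in\mathcal L,\qquad S=XX'/n,$$
where $X$ is a $p\times n$ matrix of independent $N(0,1)$ variables. Let $P$ and $P^\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$.

The function $\delta(\cdot,S)$ is strictly convex and has compact sublevel sets in $\Omega$. Its minimizer $\hat K$ on $\mathcal L$ depends only on $PS$ and satisfies
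$$P(\hat K^{-1}-S)=0,\qquad \mathrm{tr}(\hat KS)=p,\qquad\|\hat K\|\le p\|S^{-1}\|.\tag{5.1}$$
By the implicit function theorem, $\hat K$ is smooth in $S$. Set
$$G=\hat K-S^{-1},\qquad B=P^\perp S^{-1},\qquad d=\min(f,q).$$

**PROPOSITION 5.1** *There are absolute constants $c_0\in(0,1/2]$ and $C_1$ with the following property. Let $p\le c_0n$, $f\ge1$ and $\eta^2=C_1(p+\sqrt n)/n$. For large $n$ there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim e^{-\sqrt n}$ on which $\|S-I\|\le\eta\le1/20$ and*
$$\|\hat K\|\lesssim1+pd/n^2,\qquad\|\hat K\|_F\lesssim\sqrt p+pd/n^2,\tag{5.2}$$
$$\|G+B\|_F\lesssim\eta\|B\|_F+\eta^2\|B\|_F^2.\tag{5.3}$$
*Moreover,*
$$E\|B\|_F^2\ge2f/n,\qquad E\big[\|B\|_F^41_{\mathcal G}\big]\lesssim f^2/n^2.\tag{5.4}$$

**Proof.** *Step 1.* A quadratic form on $\mathbb S_p$ that is invariant under orthogonal conjugation is a combination of $\mathrm{tr}A^2$ and $(\mathrm{tr}A)^2$. Elements of $\mathcal L^\perp$ have trace zero. So for any orthogonally invariant random matrix $M$,
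$$E\langle A,M\rangle^2=2\|A\|_F^2\,EM_{12}^2,\qquad A\in\mathcal L^\perp.\tag{5.5}$$
The inverse Wishart moments (von Rosen (1988)) give
$$E(S^{-1})_{12}^2=\frac{n^2}{(n-p)(n-p-1)(n-p-3)}.$$
Hence $2f/n\le E\|B\|_F^2\lesssim f/n$, and $E(u'Bu)^2\lesssim1/n$ for unit vectors $u$. For $\Delta=P(S-I)$ we have $E\|\Delta\|_F^2=2q/n$ and $E(u'\Delta u)^2\le2/n$.

*Step 2.* The bounds for extreme singular values in Davidson and Szarek (2001) give $\|S-I\|\le\eta$ with probability at least $1-2e^{-\sqrt n}$. On $\mathcal G_0=\{\|S-I\|\le1/2\}$, both $S$ and $S^{-1}$ are $C/\sqrt n$-Lipschitz functions of $X$ in the norm $\|\cdot\|_F$.

Let $F$ be a real function that is $C/\sqrt n$-Lipschitz on $\mathcal G_0$. Extend its restriction to the whole space with the same constant. By Chebyshev's inequality, the median of the extension is at most $2(EF^2)^{1/2}$ in absolute value. Gaussian concentration gives
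$$\Pr\big(\mathcal G_0,\ |F|>2(EF^2)^{1/2}+C\sqrt{t/n}\big)\le2e^{-t}.\tag{5.6}$$
Apply this to $u'\Delta u$ and $u'Bu$ with $t=3p+\sqrt n$, for $u$ in a $1/4$-net of the sphere of size at most $9^p$. Apply it also to $\|\Delta\|_F$ and $\|B\|_F$ with $t=\sqrt n$. For $C_1$ large we obtain an event $\mathcal G$ of the required probability on which
$$\|S-I\|,\ \|\Delta\|,\ \|B\|\le\eta,\qquad\|\Delta\|_F^2\lesssim\frac{q+\sqrt n}n,\qquad\|B\|_F^2\lesssim\frac{f+\sqrt n}n.$$
Choose $c_0$ so that $\eta\le1/20$ for large $n$. Integrating (5.6) completes the proof of (5.4).

*Step 3.* Work on $\mathcal G$, and let $(K_0,M_0)$ be either of the pairs
$$(I-\Delta,\ I+\Delta),\qquad(S^{-1}-B,\ S+B).$$
In both cases $K_0\in\mathcal L$, $M_0-S\in\mathcal L^\perp$, and the two matrices are within $3\eta$ of $I$. On $\mathcal L$, the functions $\delta(\cdot,M_0)$ and $\delta(\cdot,S)$ differ by a constant. Therefore
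$$\delta(\hat K,M_0)\le\delta(K_0,M_0)=:\gamma.$$
Since $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, we have $\gamma\le\|K_0M_0-I\|_F^2$. The matrix $K_0M_0-I$ equals $-\Delta^2$ for the first pair and $(S^{-1}-I)B-B(S-I)-B^2$ for the second. Thus $\gamma\lesssim\eta^2\|\Delta\|_F^2$ and $\gamma\lesssim\eta^2\|B\|_F^2$, respectively.

Apply the inequality $\lambda-1-\log\lambda\gtrsim\min(|\lambda-1|^2,|\lambda-1|)$ to the eigenvalues of $M_0^{1/2}\hat KM_0^{1/2}$ and of $M_0^{1/2}K_0M_0^{1/2}$. This gives
$$\|\hat K-K_0\|_F\lesssim\sqrt\gamma+\gamma.$$
For the second pair this is (5.3). For at least one of the pairs,
$$\gamma\lesssim(p+\sqrt n)(d+\sqrt n)/n^2\lesssim1+pd/n^2,$$
where we used $d\le p^2$. This proves (5.2). ∎

**LEMMA 5.1** *The gradient of $D$ is $G$. For $A\in\mathbb S_p$,*
$$D''[A,A]=\|S^{-1/2}AS^{-1/2}\|_F^2-\|\Pi(\hat K^{1/2}A\hat K^{1/2})\|_F^2,$$
*where $\Pi$ is the orthogonal projection onto $\hat K^{-1/2}\mathcal L\hat K^{-1/2}$. As a function of $X$, the statistic satisfies*
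$$\nabla T_n=2GX,\qquad\nabla^2T_n[Y,Y]=2\,\mathrm{tr}(Y'GY)+D''[A_Y,A_Y],$$
*where $A_Y=(XY'+YX')/\sqrt n$.*

**Proof.** The first claim is the envelope theorem. Let $\dot K\in\mathcal L$ be the derivative of $\hat K$ in the direction $A$. By (5.1), $P(\hat K^{-1}\dot K\hat K^{-1}+A)=0$. This says that
$$\hat K^{-1/2}\dot K\hat K^{-1/2}=-\Pi(\hat K^{1/2}A\hat K^{1/2}),$$
which gives the formula for $D''$. The rest is the chain rule. ∎

### 5.2 Proof of Theorem 1

**LEMMA 5.2** *Let $F$ be a nonconstant $C^2$ function of a standard Gaussian vector, such that $F$ and its first two derivatives are in $L^4$. Put*
$$\sigma^2=\mathrm{Var}F,\quad g=E|\nabla F|^2,\quad\kappa_1^4=E|\nabla F|^4,\quad\kappa_2^4=E\|\nabla^2F\|^4.$$
*Then*
$$d_{TV}\big((F-EF)/\sigma,Z\big)\le2\sqrt5\,\kappa_1\kappa_2/\sigma^2,\tag{5.7}$$
$$g^2\le\sigma^2\big(g+E\|\nabla^2F\|_F^2\big),\qquad\kappa_1^2\le g+4\kappa_2^2.\tag{5.8}$$

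**Proof.** Inequality (5.7) is the Gaussian case of Theorem 2.2 in Chatterjee (2009). Let $v_k$ be the variance of the $k$th Hermite component of $F$. Then $\sigma^2=\sum v_k$, $g=\sum kv_k$ and $E\|\nabla^2F\|_F^2=\sum k(k-1)v_k$. The Cauchy–Schwarz inequality gives the first part of (5.8). The Poincaré inequality for $|\nabla F|^2$ gives $\kappa_1^4\le g^2+4\kappa_1^2\kappa_2^2$, which implies the second part. ∎

**Proof of Theorem 1.** Put $\varepsilon=pd/n^{5/2}$. We may assume that $n$ is large and that $\varepsilon$ is below a small absolute constant, since otherwise the bound is trivial.

By (5.1) and Lemma 5.1, $T_n$ and its first two derivatives are bounded by a fixed polynomial in $n$, $\|S\|$ and $\|S^{-1}\|$. Since $p\le n/2$, each fixed moment of this polynomial is at most a power of $n$. So $\mathcal G^c$ contributes $o(1)$ to every moment used below.

Lemma 5.2 and the Poincaré inequality apply to $T_n$, although it is undefined for singular $S$. To see this, multiply $T_n$ by $\chi(\mathrm{tr}S^{-1}/R)$, where $\chi$ is a smooth cutoff equal to one near zero, and let $R\to\infty$ by dominated convergence.

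Now work on $\mathcal G$. We have $\|A_Y\|_F\le3\|Y\|_F$ and
$$|\nabla T_n|^2=4n\,\mathrm{tr}(GSG)\ge2n\|G\|_F^2.\tag{5.9}$$
By (5.2), $\|G\|\lesssim1+\varepsilon\sqrt n$, so $\|G\|^2\lesssim1+\varepsilon\sqrt n\|G\|$. Lemma 5.1 and (5.9) yield
$$\|\nabla^2T_n\|\lesssim1+\|G\|^2\lesssim1+\varepsilon|\nabla T_n|.\tag{5.10}$$

To bound the Hilbert–Schmidt norm, write $D''=\mathcal R-\mathcal A$ as operators on $\mathbb S_p$, where
$$\mathcal A=\hat K\otimes\hat K-S^{-1}\otimes S^{-1},\qquad\mathcal R[A,A]=\|(\mathrm{Id}-\Pi)(\hat K^{1/2}A\hat K^{1/2})\|_F^2.$$
By (5.2),
$$\|\mathcal A\|_F\le\|G\|_F(\|\hat K\|_F+\|S^{-1}\|_F)\lesssim\sqrt n\|G\|_F.$$
The operator $\mathcal R$ has rank $f$, and $0\preceq\mathcal R\preceq S^{-1}\otimes S^{-1}+\mathcal A$. Compressing this inequality to the range of $\mathcal R$ gives $\|\mathcal R\|_F\le4\sqrt f+\|\mathcal A\|_F$. The form $2\,\mathrm{tr}(Y'GY)$ has Hilbert–Schmidt norm $2\sqrt n\|G\|_F$. Hence
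$$\|\nabla^2T_n\|_F^2\lesssim f+|\nabla T_n|^2.\tag{5.11}$$

Use the notation of Lemma 5.2 with $F=T_n$. Since $P^\perp G=-B$, (5.4) and (5.9) give $g\gtrsim f$. Then (5.8) and (5.11) give
$$\mathrm{Var}\,T_n\gtrsim g\ge2nE\big[\|G\|_F^21_{\mathcal G}\big].\tag{5.12}$$
By (5.10), $\kappa_2\lesssim1+\varepsilon\kappa_1$. As $\varepsilon$ is small, the second part of (5.8) gives $\kappa_1^2\lesssim g$. The right side of (5.7) is therefore at most a constant times $g^{-1/2}+\varepsilon\lesssim f^{-1/2}+\varepsilon$. ∎

### 5.3 Proof of Theorem 2

Let $Q_n=\frac n2\|P^\perp S\|_F^2$. If $X_i$ is the $i$th column of $X$, then $\xi_i=P^\perp(X_iX_i')/\sqrt2$ is centered and has identity covariance on $\mathcal L^\perp$. Since $Q_n=n^{-1}\|\sum_i\xi_i\|_F^2$,
$$\mathrm{Var}\,Q_n=2f\,\frac{n-1}n+\frac1n\mathrm{Var}\|\xi_1\|_F^2.$$
The Poincaré inequality and the equivalence of moments of Gaussian polynomials give
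$$\mathrm{Var}\|\xi_1\|_F^2\le8E\big[\|\xi_1\|_F^2|X_1|^2\big]\lesssim fp.$$
Thus $\mathrm{Var}\,Q_n\sim2f$.

Let $M=(S+S^{-1}-2I)1_{\{\|S-I\|\le\eta\}}$. This matrix is orthogonally invariant and $\|M\|\le2\eta^2$. So $EM_{12}^2\le4\eta^4/(p-1)$, and (5.5) gives $E\|P^\perp M\|_F^2\lesssim f\eta^4/p$. On $\mathcal G$,
$$\nabla(T_n-Q_n)=2(G-P^\perp S)X=2(G+B-P^\perp M)X.$$
By the Poincaré inequality, (5.3) and (5.4),
$$\frac{\mathrm{Var}(T_n-Q_n)}f\lesssim\eta^2+\frac{\eta^4f}n+\frac{n\eta^4}p+o(1).$$
The right side tends to zero, because $p\to\infty$, $p=o(n)$ and $fp^2=o(n^3)$. Hence $\mathrm{Var}\,T_n\sim2f$.

Finally, $f\le p^2$ gives $fp\le(fp^2)^{3/4}=o(n^{9/4})$, so Theorem 1 applies. ∎

### 5.4 Proof of Theorem 3

Put $\beta=(n-p-1)/2$ and assume $\beta\ge16$. The law $\nu_0$ of $S$ has density proportional to $e^{-V}$ on $\Omega$, where
$$V(S)=-\beta\log\det S+\tfrac n2\mathrm{tr}S.$$

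**LEMMA 5.3** *We have $\sup_t\Pr(|\beta D(S)-t|<1)\lesssim f^{-1/2}+\beta^{-1/2}$.*

**Proof.** Condition on $PS$. This fixes $\hat K$ and $\mathrm{tr}S$. By (5.1), $S=\hat K^{-1}+rA$ with $r>0$ and $A$ a unit vector of $\mathcal L^\perp$. Condition on $A$ as well.

The eigenvalues $\lambda_i$ of $\hat KA$ are real, sum to zero and are not all zero. So $r$ ranges over a bounded interval, with density proportional to $r^{f-1}e^{-v(r)}$, where
$$v(r)=-\beta\sum_i\log(1+r\lambda_i)=\beta D(S).$$
At the right endpoint, $e^{-v}$ vanishes to order at least $\beta$. Put $Y=rv'(r)$. For each function $w$ used below, integration by parts gives
$$E[(Y-f)w(r)]=E[rw'(r)].\tag{5.13}$$
The choices $w=1$ and $w=Y$ give $EY=f$ and $\mathrm{Var}\,Y=f+E[r^2v'']$.

Set $u_i=r\lambda_i/(1+r\lambda_i)$ and $y_i=r\lambda_i-u_i\ge0$. Then $Y=\beta\sum y_i$ and $r^2v''=\beta\sum u_i^2$. The identity $u_i^2=y_i(1-u_i)$ implies $u_i^2\le2y_i+y_i^2$. Hence $r^2v''\le2Y+Y^2/\beta$, and therefore
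$$\mathrm{Var}\,Y\le6f+2f^2/\beta.$$
Finally take $w=\max(-1,\min(v-t,1))$ in (5.13). This gives $f\Pr(|v-t|<1)\le2E|Y-f|$. Averaging over the conditioning proves the lemma. ∎

Let $\mathcal N$ be the class of probability laws with density proportional to $e^{-V-Q}$ on $\mathcal E\cap\Omega$. Here $\mathcal E$ is any affine subspace of $\mathbb S_p$ meeting $\Omega$, possibly a point, and $Q$ is any convex polynomial of degree at most two. We call $\dim\mathcal E$ the dimension of the law.

We need a parametrization of $\mathcal N$. Let $S_0$ be the mode of $\nu\in\mathcal N$. Let $\mathcal H$ be the inverse square root of the Hessian of $(V+Q)|_{\mathcal E}$ at $S_0$, extended by zero in the directions orthogonal to $\mathcal E$. For $z\in\mathbb S_p$, write $|z|=\|z\|_F$ and $B_z=S_0^{-1/2}(\mathcal Hz)S_0^{-1/2}$. Convexity of $Q$ gives
$$\beta\|B_z\|_F^2\le|z|^2\quad\text{for all }z.\tag{5.14}$$
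The law $\nu$ is that of $S_0+\mathcal Hz$, where $z$ has density proportional to $e^{-W}$ and
$$W(z)=\tfrac12\big(|z|^2-\beta\|B_z\|_F^2\big)+\beta\big(\mathrm{tr}B_z-\log\det(I+B_z)\big).\tag{5.15}$$
We set $W=\infty$ if $I+B_z\notin\Omega$. Conversely, any $S_0\in\Omega$ and any positive semidefinite operator $\mathcal H$ satisfying (5.14) define a member of $\mathcal N$, whose dimension is the rank of $\mathcal H$.

Both terms in (5.15) are convex and nonnegative. Taylor's formula, followed by convexity, gives
$$\big|W(z)-\tfrac12|z|^2\big|\le\frac{|z|^3}{\sqrt\beta}\ \text{ for }|z|\le\tfrac12\sqrt\beta,\qquad W(z)\ge\tfrac14|z|\ \text{ for }|z|\ge1.\tag{5.16}$$

**LEMMA 5.4** *Let $h:\Omega\to\mathbb R^3$ be bounded and continuous. Then $E_{\nu_0}h$ can be approximated arbitrarily well by $E_\nu h$, with $\nu\in\mathcal N$ of dimension at most three.*

**Proof.** Here $n$ and $p$ are fixed. The function $\phi(S)=\mathrm{tr}S-\log\det S$ is positive and convex, and its sublevel sets are compact in $\Omega$. For $\epsilon>0$, define
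$$J(\nu)=|E_\nu h-E_{\nu_0}h|^2+\epsilon\big(E_\nu\phi+E_\nu\|S\|_F^2-\|E_\nu S\|_F^2\big).$$

We first show that $J$ attains its minimum on $\mathcal N$. Locally uniformly in $(S_0,\mathcal H)$, the function $\phi(S_0+\mathcal Hz)$ is bounded by a multiple of $1+|z|+W(z)$. By (5.16) and dominated convergence, $J$ is continuous in $(S_0,\mathcal H)$. By convexity, $\phi(S_0+\mathcal Hz)\ge\phi(S_0)$ on half of the ball $|z|\le1$. Hence (5.16) gives $E_\nu\phi\ge c_p\phi(S_0)$ for some $c_p>0$. Together with (5.14), this shows that the sublevel sets of $J$ are compact in the parameters.

Let $\nu$ be a minimizer, and suppose its dimension is at least four. Then there is a nonconstant affine function $\ell$ on its support with $E_\nu\ell=0$ and $E_\nu[h\ell]=0$. The law $\nu^s$ proportional to $e^{s\ell-s^2\ell^2/2}\nu$ belongs to $\mathcal N$.

Uniformly in real $y$, we have $e^{y-y^2/2}=1+y+O(|y|^3)$. Thus, for each function $F$ whose expectation occurs in $J$,
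$$E_{\nu^s}F=E_\nu F+sE_\nu[F\ell]+O(|s|^3).$$
Consequently
$$\tfrac12\big(J(\nu^s)+J(\nu^{-s})\big)=J(\nu)-\epsilon s^2\|E_\nu[S\ell]\|_F^2+O(|s|^3).$$
Since $E_\nu\ell^2>0$, we have $E_\nu[S\ell]\ne0$. This contradicts minimality for small $s$.

So $\nu$ has dimension at most three. Also $|E_\nu h-E_{\nu_0}h|^2\le J(\nu_0)$, which tends to zero with $\epsilon$. ∎

We use the inequality of Ehrhard (1983). If $\gamma_k$ is standard Gaussian measure on $\mathbb R^k$, the sets $A_0,A_2$ are convex with positive measure, and $0<\lambda<1$, then
$$\Phi^{-1}\big(\gamma_k((1-\lambda)A_0+\lambda A_2)\big)\ge(1-\lambda)\Phi^{-1}(\gamma_k(A_0))+\lambda\Phi^{-1}(\gamma_k(A_2)).\tag{5.17}$$

**Proof of Theorem 3.** Write $Y_n=(T_n-a_n)/b_n$ and let $\xi$ be its limit. The sequence $Y_n$ is tight and $T_n=(n/\beta)\,\beta D(S)$. So Lemma 5.3 forces
$$\beta b_n/n\to\infty.\tag{5.18}$$

*Step 1.* Consider any sequence $\nu_n\in\mathcal N$ of dimension at most three. The components of $z$ in the kernel of $\mathcal H$ are independent Gaussian variables and do not affect $S$. So we may take $z\in\mathbb R^3$ in (5.15). By (5.16) and dominated convergence, the law of $z$ tends to $\gamma_3$ in total variation, and $W(z)$ is tight.

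For $S=S_0+\mathcal Hz$,
$$D(S)=\Big[\inf_{K\in\mathcal L\cap\Omega}\{\mathrm{tr}(KS)-\log\det K\}-p-\log\det S_0-\mathrm{tr}B_z\Big]+\Big[\mathrm{tr}B_z-\log\det(I+B_z)\Big].$$
The first bracket is concave in $z$. The second lies between $0$ and $W(z)/\beta$. By (5.18), under $\nu_n$ we have
$$Y_n=g_n(z)+o_P(1),\qquad g_n:\mathbb R^3\to[-\infty,\infty)\text{ concave}.\tag{5.19}$$

*Step 2.* Let $\bar F(t)=\Pr(\xi>t)$, and let $t^*\le\infty$ be the upper endpoint of the law of $\xi$. Take continuity points $t_0<t_1<t_2<t^*$, with $t_1=(1-\lambda)t_0+\lambda t_2$. For small $\theta>0$ choose continuous functions $h_0,h_1,h_2$ with
$$1_{\{y\ge t_i+2\theta\}}\le h_i(y)\le1_{\{y>t_i+\theta\}}\quad(i=0,2),\qquad1_{\{y\ge t_1-\theta\}}\le h_1(y)\le1_{\{y>t_1-2\theta\}}.$$
By Lemma 5.4, choose $\nu_n$ that reproduces the three expectations $Eh_i(Y_n)$ to within $1/n$. By Step 1,
$$\liminf\gamma_3(g_n>t_i)\ge\bar F(t_i+2\theta)\quad(i=0,2),\qquad\limsup\gamma_3(g_n>t_1)\le\bar F(t_1-2\theta).$$
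Apply (5.17) to the convex sets $\{g_n>t_i\}$. Let $n\to\infty$ and then $\theta\to0$. For the nondecreasing function $u=-\Phi^{-1}\circ\bar F$, we obtain
$$u(t_1)\le(1-\lambda)u(t_0)+\lambda u(t_2).$$

If $u$ took the value $-\infty$, this inequality would give $u=-\infty$ throughout $(-\infty,t^*)$, and $\xi$ would be degenerate. So $u$ is finite and convex on this interval. It tends to $-\infty$ at $-\infty$, and hence is strictly increasing.

Let $\psi$ be its inverse, extended by the constant $t^*$ beyond $u(t^*-)$ if that value is finite. Then $\psi$ is concave and nondecreasing, and $\psi(Z)$ has the law of $\xi$. ∎

### 5.5 Proof of Theorem 4

We first construct linear hypotheses with $\Sigma=I$, and then approximate them by graphical models.

Fix $r\ge1$, a vector $c\in\mathbb R^r$, and a linear subspace $\mathcal M\subset\mathbb R^r$ such that
$$\mathcal P=\Big\{w\in\mathcal M:\ w_i>0\text{ for all }i,\ \sum_iw_i=1\Big\}$$
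is not empty. Let $m=o(n)$ and $3m+r\le p\le n$. Set
$$\alpha=\frac mn,\quad x=\frac{m\alpha^2}8,\quad\theta=\sqrt{\frac2n},\quad\rho_n=x\theta,\quad\tau(w)=\sum_i(1-\theta c_i)w_i.$$
Partition the indices into sets $H,J_1,J_2$ of size $m$, the set $J_3=\{1,\dots,r\}$, and a remainder $O$. Put $J=J_1\cup J_2\cup J_3$. Let $\mathcal D\subset\mathbb R^J$ be the linear space of vectors
$$k_i=b+\tfrac12\alpha\tau(w)\ \ (i\in J_1),\qquad k_i=b\ \ (i\in J_2),\qquad k_i=b+xw_i\ \ (i\in J_3),$$
with $b\in\mathbb R$ and $w\in\mathcal M$.

Let $\mathcal L_*$ consist of the matrices $K$ that satisfy two conditions. First, $(K_{ii})_{i\in J}\in\mathcal D$. Second, the off-diagonal entries vanish except within $H$ and between $H$ and $J_1$. Note that $I\in\mathcal L_*$.

**LEMMA 5.5** *Consider $\mathcal L=\mathcal L_*$ and $\Sigma=I$.*

*(a) If $x\to\infty$, then $\Pr(\|\hat K\|\ge x/(2r))\to1$.*

*(b) Suppose $\rho_n\to\rho\in(0,\infty]$ and $p\sqrt{\log n}=o(n\rho_n)$. Then, for suitable constants $a_n$, the variable $(T_n-a_n)/(n\rho_n)$ converges in distribution to*
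$$\xi=\inf_{w\in\mathcal P}\sum_{i=1}^r\big\{w_i(Z_i+c_i)-\rho^{-1}\log w_i\big\},\tag{5.20}$$
*where $\infty^{-1}=0$.*

**Proof.** *Step 1.* For $i\in J_1$, let $ns_i$ be the residual sum of squares of the $i$th row of $X$ after regression on the rows in $H$. For $i\in J_2\cup J_3$, let $s_i=S_{ii}$. The variables $ns_i$ are independent. They are $\chi^2_{n-m}$ on $J_1$ and $\chi_n^2$ on $J_2\cup J_3$.

Factor the likelihood into the part for $H$, the part for $O$, and the conditional part for $J$ given $H$. The covariance matrix on $H$, the variances on $O$ and the regression coefficients of $J_1$ on $H$ are free. Optimizing over them gives $T_n=T_n'+nU_n$, where
$$U_n=\min_{k\in\mathcal D,\,k>0}\sum_{i\in J}\{(k_i-1)s_i-\log k_i\},$$
$$T_n'=L(S)-L(S_{HH})-\sum_{i\in O}L(S_{ii})-n\sum_{i\in J_1}(S_{ii}-s_i).$$
Here $L(A)=n\{\mathrm{tr}(A-I)-\log\det A\}$, and the last subtracted term is $\chi^2_{m^2}$.

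By the Bartlett decomposition (Muirhead (1982)), $L(S)$ is, up to a constant, a sum of independent variables $\chi^2_{p(p-1)/2}$ and $\chi_j^2-n\log\chi_j^2$ for $n-p<j\le n$. We have $\mathrm{Cov}(\chi_j^2,\log\chi_j^2)=2$ and $\mathrm{Var}\log\chi_j^2\le2/j+4/j^2$. Hence
$$\mathrm{Var}(\chi_j^2-n\log\chi_j^2)\le2(n-j)^2/j+4n^2/j^2.$$
Summing gives $\mathrm{Var}\,L(S)\lesssim p^2\log n$. The same calculation applies to $S_{HH}$ and to each $S_{ii}$. Therefore $\mathrm{Var}\,T_n'\lesssim p^2\log n$, and $T_n'-ET_n'$ is negligible in (b).

*Step 2.* Write $b=1+\alpha a$ and $a'=a+\tau(w)/2$. For $i\in J_3$ write $s_i=1+\theta\zeta_i$, so that $\zeta$ converges in distribution to $(Z_1,\dots,Z_r)$. After adding $r\log x$, the function minimized in $U_n$ becomes
$$\Psi_n(a,w)=F_n(a,a')+\rho_n\,w\cdot(\zeta+c)-\sum_{i=1}^r\log(w_i+b/x)+e_n(a,a'),$$
where
$$F_n(a,a')=m\{\alpha(1-\alpha)a'-\log(1+\alpha a')+\alpha a-\log(1+\alpha a)\}+2x(a'-a),$$
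$$e_n(a,a')=\alpha a'\sum_{i\in J_1}(s_i-1+\alpha)+\alpha a\sum_{i\in J_2}(s_i-1)+\alpha a\sum_{i\in J_3}s_i.$$
The coefficients of the linear function $e_n$ are $O_P(\alpha)=o_P(1)$. By the Skorokhod representation, we may assume that they and $\zeta$ converge almost surely.

The function $F_n$ is convex and nonrandom. Locally uniformly,
$$\frac{F_n(a,a')}{8x}\to\tfrac12\big(a-\tfrac14\big)^2+\tfrac12\big(a'-\tfrac34\big)^2-\tfrac5{16}.\tag{5.21}$$
So its minimizer tends to $(1/4,3/4)$, which corresponds to $\tau(w)=1$. Let $F_n^*$ be its minimum value.

Fix $w\in\mathcal P$. By multiplying $w$ by a factor tending to one, we can make $(a,a')$ equal to the minimizer of $F_n$. If $x\to\infty$, this gives
$$\min\Psi_n\le F_n^*+\rho_n\{w\cdot(\zeta+c)+o(1)\}-\sum_i\log w_i+o(1)=F_n^*+o(x).\tag{5.22}$$

*Step 3.* Consider the part of the domain of $\Psi_n$ where $|a|+\sum|w_i|\le10$. Uniformly on this set, $w_i\ge-o(1)$, $\tau(w)=\sum|w_i|+o(1)$ and $\Psi_n\ge F_n-o(x)$.

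Where $|a|+\sum|w_i|=10$, the point $(a,a')$ stays away from $(1/4,3/4)$. By (5.21), $\Psi_n$ exceeds $F_n^*$ there by a positive multiple of $x$. The point used in (5.22) lies inside this boundary, and $\Psi_n$ is convex. Hence its minimizer $(\hat a,\hat w)$ lies inside as well.

Comparing (5.21) with (5.22) again shows that $\hat a\to1/4$ and $\sum\hat w_i\to1$. This proves (a), and shows that every limit point of $\hat w$ lies in the closure of $\mathcal P$.

Under the assumptions of (b) we have $x\to\infty$, and
$$\frac{\min\Psi_n-F_n^*}{\rho_n}\ge\hat w\cdot(\zeta+c)-\rho_n^{-1}\sum_i\log(\hat w_i+\hat b/x)+o(1).$$
The lower limit of the right side is at least $\xi$. For $\rho<\infty$ this follows from lower semicontinuity. For $\rho=\infty$ it follows because the logarithms are bounded above. The matching upper bound is (5.22). Thus $(U_n+r\log x-F_n^*)/\rho_n\to\xi$, which proves (b). ∎

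**LEMMA 5.6** *Construct $\mathcal L_*$ with dimension $p_0$ and $n_0$ degrees of freedom, and let $T^*$ be its statistic when $\Sigma=I$. Let $j=2m+r-\dim\mathcal D$, $p=p_0+2j$ and $n=n_0+2j$. There is a graph on $p$ vertices with $f\ge m$, and there are covariance matrices $\Sigma_\epsilon$ in its model, such that $T_n$ converges in distribution to $(n/n_0)T^*$ as $\epsilon\downarrow0$ with $n$ fixed.*

**Proof.** Let $v_1,\dots,v_j$ be a basis of the orthogonal complement of $\mathcal D$ in $\mathbb R^J$. Let $u$ be the indicator vector of $J$. Since $u\in\mathcal D$, we have $u'v_l=0$ for all $l$. Regard these vectors as elements of $\mathbb R^p$, with standard basis $e_1,\dots,e_p$. Let $\Gamma_\epsilon$ have the columns
$$e_1,\dots,e_{p_0};\qquad u+\epsilon e_{p_0+l}\ \ (1\le l\le j);\qquad v_l+\epsilon e_{p_0+j+l}\ \ (1\le l\le j).$$
Take the graph whose missing edges are the off-diagonal zeros prescribed in $\mathcal L_*$, together with the pairs $\{p_0+l,\,p_0+j+l\}$. Let $\mathcal L^\epsilon$ be the space of all $K$ for which $\Gamma_\epsilon'K\Gamma_\epsilon$ lies in this graphical model. Then $I\in\mathcal L^\epsilon$.

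For $\epsilon>0$, the matrix $\Gamma_\epsilon$ is invertible. By invariance, the statistic of the graphical model under $\Sigma_\epsilon=(\Gamma_\epsilon'\Gamma_\epsilon)^{-1}$ has the same law as the statistic of $\mathcal L^\epsilon$ under $\Sigma=I$.

At $\epsilon=0$, the additional restrictions are $u'Kv_l=0$. The other restrictions make $K_{JJ}$ diagonal, so the additional ones say exactly that $(K_{ii})_{i\in J}\in\mathcal D$. Thus the restrictions remain linearly independent at $\epsilon=0$, and $\mathcal L^\epsilon\to\mathcal L^0$ as subspaces. Since $\delta(\cdot,S)$ has compact sublevel sets, the corresponding values of $D(S)$ converge for every $S\in\Omega$.

The space $\mathcal L^0$ requires the upper left $p_0\times p_0$ block of $K$ to lie in $\mathcal L_*$, and leaves the other entries free. Minimizing over the free entries shows that its function $D$ is that of $\mathcal L_*$, evaluated at the Schur complement $S_{11}-S_{12}S_{22}^{-1}S_{21}$. Multiplied by $n$, this complement is Wishart with $n_0$ degrees of freedom and identity scale. The scale invariance of $D$ completes the proof. ∎

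**Proof of Theorem 4.** Take $m=\lfloor\min(p,n^{0.9})/8\rfloor$. Put
$$j=2m+r-1-\dim\mathcal M,\qquad p_0=p-2j,\qquad n_0=n-2j.$$
Then $n_0\sim n$, and $3m+r\le p_0\le n_0$ for large $n$. We apply Lemma 5.5 with $(p_0,n_0)$ in place of $(p,n)$, so that $\rho_n\sim\sqrt2\,m^3/(8n^{5/2})$.

For each $n$ we can choose $\epsilon$ in Lemma 5.6 as small as we wish. Hence every limit law obtained for $\mathcal L_*$ is also obtained for graphical models. The same holds for lower bounds on the variance, because the variance is lower semicontinuous under weak convergence.

*(i)* Take $r=1$, $\mathcal M=\mathbb R$ and $c=0$. Here $x$ is of order $p^3/n^2$ and tends to infinity. Since $p=o(n^{5/6})$, (5.12) applies. By Lemma 5.5(a), the variance is at least a constant times $nx^2$, which is of order $p^6/n^3$. As $f\le p^2$ and $p^4/n^3\to\infty$, the claim follows.

In cases (ii) and (iii), the condition $p\sqrt{\log n}=o(n\rho_n)$ holds. Indeed, $\rho_n$ is bounded away from zero, and it is of order $n^{0.2}$ when $p>n^{0.9}$.

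*(ii)* Here $0<\rho<\infty$. Take $r=2$, $\mathcal M=\mathbb R^2$ and $c=0$. The limit (5.20) equals $\frac12(Z_1+Z_2)+h(Z_1-Z_2)$, where
$$h(t)=\min_{0<w<1}\big\{(w-\tfrac12)t-\rho^{-1}\log(w(1-w))\big\}.$$
The function $h$ is continuous, nonconstant and bounded above. So $h(Z_1-Z_2)$ is neither constant nor normal. The two summands are independent, and Cramér's decomposition theorem shows that their sum is not normal.

*(iii)* Here $\rho=\infty$. For the given sequence $p_n$, the set of attainable limit laws is closed under increasing affine maps. By a diagonal argument, it is also closed under weak limits.

A concave nondecreasing $\psi$ is a pointwise limit of minima of finitely many tangent lines. Hence it is a pointwise limit of functions
$$\psi_{\mathcal Q}(z)=\min_{(u,v)\in\mathcal Q}(uz+v),$$
where $\mathcal Q\subset(0,\infty)\times\mathbb R$ is a compact convex polygon with nonempty interior. It suffices to attain the law of $\psi_{\mathcal Q}(Z)$.

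Write $\mathcal Q=\{\ell_1\ge0,\dots,\ell_s\ge0\}$, with nonconstant affine functions $\ell_i$. Choose $R>\max_{\mathcal Q}(u+\sum\ell_i)$. For an integer $k\ge1$, put $\ell_0=R-u-k^{-1}\sum_{i=1}^s\ell_i$ and
$$w(u,v)=R^{-1}\Big(u,\ \frac{\ell_1}k,\dots,\frac{\ell_s}k,\ \frac{\ell_0}k,\dots,\frac{\ell_0}k\Big),$$
where the last entry is repeated $k$ times. This affine map is injective, and its coordinates sum to one. Let $\mathcal M$ be the linear span of its image. Then $\mathcal P$ is the image of the interior of $\mathcal Q$, and there is a vector $c$ with $R\,c\cdot w(u,v)=v$.

For this choice, (5.20) becomes
$$R\,\xi=\min_{(u,v)\in\mathcal Q}\Big\{uZ_1+v+\frac1k\sum_{i=1}^s\ell_iZ_{1+i}+\frac{\ell_0}k\sum_{i=1}^kZ_{1+s+i}\Big\}.$$
As $k\to\infty$, the last two terms tend to zero almost surely, uniformly on $\mathcal Q$. Hence $R\,\xi\to\psi_{\mathcal Q}(Z_1)$, and the proof is complete. ∎
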